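# Exact Progress and Linear Rates for Fixed-Depth Block Halfspace Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex-SKM-Net repairs an infeasible point by running $T$ steps of dual projected-gradient descent (dual PGD) on blocks of linearization halfspaces. We sharpen both of its guarantees without changing the algorithm. First, we determine the worst-case progress of a block exactly. It approaches its limit geometrically in $T$, whereas the earlier bound does so at rate $1/T$. Second, under Slater's condition with condition number $\kappa$, we show that the distance to the feasible set decays as $(1-\tau/\kappa^2)^K$ over $K$ outer iterations. The constant $\tau$ is explicit, independent of the number of constraints, and optimal over greedy block rules. For single-row corrections with relaxation $\vartheta$, the exact factor is $1-\vartheta/\kappa^2$. This improves the classical exponent for subgradient projection by a factor of about $2/(2-\vartheta)$.

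## 1 Introduction

A neural constraint layer has a fixed computational budget, so its guarantees must hold at finite depth. The layer of Zhu, Zhang and Hou (2026) linearizes $m$ convex inequalities and applies $S$ block corrections per linearization. Each correction selects $b$ rows and takes $T$ dual PGD steps of size $1/L_B\ge1/\bar L$.

For a block with squared violation $E_B$ and Rayleigh quotient $r_B$, their Theorem 4.1 guarantees a squared-distance decrease of

$$
c_{B,T}\ge E_B\max\{L_B^{-1},\,(r_B+L_B/T)^{-1}\}. \tag{1}
$$

Their Corollary 4.2 bounds the distance $d_K$ to the feasible set using a Slater condition number $\kappa_2$:

$$
d_K^2\le\Big(1-\frac{b}{m\bar L\kappa_2^2}\Big)^Kd_0^2. \tag{2}
$$

Bound (1) uses only convexity and smoothness of the dual iteration, not the fact that it maximizes a quadratic over a cone from the apex. Bound (2) reduces Slater's condition to an error bound and gives no credit to $S$ or $T$. We use this remaining structure. Our contributions are:

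**(1) Exact block progress.** We prove $c_{B,T}\ge E_B\,[1-(1-r_B/L_B)^{2T}]/r_B$ and show that equality occurs. We also give the exact worst case for steps up to the stability limit.

**(2) A sharp outer rate.** We prove that $d_K$ decays with factor $1-\tau/\kappa_2^2$ whenever $\kappa_2\ge5/4$, where

$$
\tau=1-\Big(\frac{\bar L-1}{T+\bar L-1}\Big)^S. \tag{3}
$$

For $\bar L=b$, the exponent is at least about $2\tau m$ times that of (2).

**(3) The exact rate of relaxed subgradient projection.** Removing $m$ from (2) is easy, and the classical single-row bound is already free of $m$. Our argument improves that bound too. The long-run factor for $d_K^2$ drops from $1-\vartheta(2-\vartheta)/\kappa_2^2$ to $(1-\vartheta/\kappa_2^2)^2$, which is optimal.

## 2 Related Work

**Relaxation and subgradient projection.** Single-row corrections go back to Agmon (1954) and Motzkin and Schoenberg (1954); see also Goffin (1980). For convex inequalities, the analysis of Polyak (1969) and the error bound of Robinson (1975) give

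$$
d_{k+1}^2\le\big(1-\vartheta(2-\vartheta)/\kappa_2^2\big)\,d_k^2,\qquad 0<\vartheta<2. \tag{4}
$$

This is the best earlier dimension-free rate that we know for that iteration under Slater's condition.

**Modified corrections.** Extrapolated parallel projections obtain progress $E_B/r_B$ by a line search (Necoara and Nedić, 2021). Perceptron-type steps and added margins give finite termination (Kolobov et al., 2019; Behling et al., 2023; Bauschke and Tung, 2026). These are different algorithms. Our optimality statements concern the fixed-depth iteration as given.

**Worst-case analysis.** For general convex problems, the tight objective rates of proximal and projected-gradient methods with standard steps have order $1/T$ (Taylor et al., 2017; Teboulle and Vaisbourd, 2023). Such bounds improve only the coefficient of $L_B/T$ in (1). Without clipping, our geometric bound for standard steps follows from Jensen's inequality on the spectrum. The difficulty is that clipping destroys the spectral representation.

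We borrow three ideas. Lemma A.3 uses a proximal-point estimate of Güler (1991). Lemma A.4 uses a comparison point that averages past iterates, as in the last-iterate analysis of Zamani and Glineur (2023); our choice of weights preserves a Slater condition number. Lemma A.5 introduces a new orthogonal direction at each step, in the manner of Nemirovski and Yudin (1983).

## 3 Setting

We follow the notation of Zhu et al. (2026). Their affine equalities and fixed mobility are removed by a change of coordinates, so we work in Euclidean space. Let $h_1,\dots,h_m:\mathbb R^q\to\mathbb R$ be convex, let $h=\max_ih_i$, and assume $\Omega=\{h\le0\}\ne\varnothing$. Write $d_k=\operatorname{dist}(z^k,\Omega)$, and let $\mathbb B(y,\mu)$ denote a closed ball.

### 3.1 Halfspace block corrections

At the outer iterate $z^k$, choose $a_i\in\partial h_i(z^k)$ and set

$$
u_i=\frac{a_i}{\|a_i\|},\qquad s_i(w)=\frac{h_i(z^k)+a_i^\top(w-z^k)}{\|a_i\|}.
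$$

A row with $a_i=0$ is satisfied and is represented by $u_i=0$, $s_i=0$. Convexity gives *containment*: $s_i\le0$ on $\Omega$.

Starting from $w=z^k$, the layer performs $S$ corrections with these frozen rows, and the result is $z^{k+1}$. Each correction selects a block $B$ of $b$ rows. We call the selection *greedy* if $B$ contains a row maximizing $[s_i(w)]_+$. The top-$b$ rule of Zhu et al., which takes the $b$ largest such scores, is greedy.

### 3.2 Dual PGD

Stack the selected rows in $U$ and their residuals in $s$. Put $G_B=UU^\top$ and $\rho_B=\lambda_{\max}(G_B)$. The correction is

$$
\lambda^0=0,\qquad \lambda^{j+1}=[\lambda^j+\alpha(s-G_B\lambda^j)]_+,\qquad w^+=w-U^\top\lambda^T.
$$

A step $\alpha>0$ is *stable* if $\alpha\rho_B\le2$. It is *standard* if $\alpha=1/L_B$ with $\rho_B\le L_B\le\bar L$, where $\bar L\ge1$. Define

$$
\phi(\lambda)=s^\top\lambda-\tfrac12\lambda^\top G_B\lambda,\qquad c_{B,T}=2\phi(\lambda^T),\qquad \delta_B=[s]_+,\qquad E_B=\|\delta_B\|^2.
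$$

If $E_B=0$, then $\lambda^T=0$. Otherwise set $r_B=\delta_B^\top G_B\delta_B/E_B$. For $z^\star\in\Omega$, containment gives $\delta_B^\top U(w-z^\star)\ge E_B$, so $0<r_B\le\rho_B$.

## 4 Theoretical Guarantees

**Theorem 4.1 (Exact progress at finite dual depth).** *Let $E_B>0$, $T\ge1$, and let $\alpha$ be stable. For every $z^\star\in\Omega$,*

$$
\|w^+-z^\star\|^2\le\|w-z^\star\|^2-c_{B,T},\qquad
c_{B,T}\ge
\begin{cases}
E_B\,\dfrac{1-(1-\alpha r_B)^{2T}}{r_B},&\alpha r_B\le1,\\[2mm]
E_B\,\alpha(2-\alpha r_B),&\alpha r_B>1.
\end{cases} \tag{5}
$$

*Conversely, let $E>0$, $0<\alpha<2$ and $0<r\le2/\alpha$. There is a block with $E_B=E$ and $r_B=r$ for which $\alpha$ is stable and, for some $z^\star\in\Omega$, both inequalities are equalities for all $T$. If $\alpha<1$ and $\alpha r\le1$, the block can be chosen with $\alpha\rho_B\le1$.*

Standard steps always fall in the first case, which dominates (1) because $(1-x)^{2T}\le\min\{1-x,(1+2Tx)^{-1}\}$ on $[0,1]$. Both bounds tend to $E_B/r_B$. To guarantee a fraction $1-\varepsilon$ of this limit, depth $\frac{L_B}{2r_B}\ln\frac1\varepsilon$ now suffices, while the second term of (1) requires $\frac{L_B}{r_B}(\frac1\varepsilon-1)$. The second case of (5) is the first-step bound of Zhu et al.; only its attainment is new.

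*Proof sketch.* We compare PGD with the scalar iteration on the ray through $\delta_B$. Until its dual value reaches the maximum on that ray, the PGD iterate is at least as long as the scalar iterate. Its value is also at least that of the ray point of equal length. Appendix A.2 shows that clipping preserves both properties.

For the outer rate, let $z^0\notin\Omega$ and $h(\bar z)\le-\sigma<0$, and put $R=\|z^0-\bar z\|$. By Theorem 4.1, all iterates lie in $\mathcal X=\mathbb B(\bar z,R)$. We take this ball as the iterate region of Zhu et al.: $M$ bounds the subgradients of violated rows on $\mathcal X$, and $\kappa_2=MR/\sigma$.

**Theorem 4.2 (Linear rate).** *Use greedy selection and standard steps. Let $\kappa\ge\max\{\kappa_2,5/4\}$ and $\gamma=\tau/\kappa^2$, with $\tau$ as in (3). Then, for all $K\ge0$,*

$$
d_K\le(1-\gamma)^KR\qquad\text{and}\qquad d_K\le(1+2\gamma K)\,e^{1-\gamma K}d_0. \tag{6}
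$$

*Moreover, if $z^k\notin\Omega$ and $B$ is the first block of iteration $k$, then*

$$
d_{k+1}^2\le\Big(1-\frac{1-(1-r_B/L_B)^{2T}}{r_B\,\kappa_2^2}\Big)d_k^2\le\Big(1-\frac1{\bar L\kappa_2^2}\Big)d_k^2. \tag{7}
$$

Bound (7) dominates (2) at every $K$, and (6) gives the long-run rate. For the medium synthetic dimensions of Zhu et al., $(m,b,S,T)=(4096,128,5,10)$, taking $\bar L=b$ gives $\tau\approx0.315$. The exponent in (6) is then more than $2{,}500$ times that of (2).

*Proof sketch.* The multipliers of one outer iteration have total mass at least $\tau$ times the largest violation. This mass moves the iterate toward the center of every ball in $\Omega$. We pull the Slater point toward the current iterate until its slack has shrunk by the factor $1-\gamma$. This worsens its condition number, but the correction restores it. Its distance to the iterate therefore decays as fast as its slack. Appendices A.3 and A.4 give the proof.

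For fixed $b,S,T,\bar L$, define the worst-case factor

$$
Q(\kappa)=\limsup_{K\to\infty}\Big(\sup\frac{d_K}{R}\Big)^{1/K}.
$$

The supremum covers all dimensions, all $m\ge b$, all instances with $\kappa_2\le\kappa$, and all standard steps and greedy selections. Define $Q_{\rm top}$ in the same way for top-$b$ selection.

**Theorem 4.3 (Optimality of the rate).** *Let $\kappa\ge5/4$.*

*(a) If $\bar L=b$, then $Q(\kappa)=1-\tau/\kappa^2$ for all $b,S,T$.*

*(b) In general, $\tau\le\kappa^2(1-Q_{\rm top}(\kappa))\le1-(1-1/\bar L)^{ST}\le\frac32\tau$. In particular, $Q_{\rm top}(\kappa)=1-\tau/\kappa^2$ if $T=1$ or $\bar L=1$.*

*(c) If $\bar L=b$ and $S=1$, then $\kappa^2(1-Q_{\rm top}(\kappa))\to\tau=T/(T+b-1)$ as $\kappa\to\infty$.*

*Proof sketch.* We build a piecewise-linear function on which a single-row step with relaxation $\vartheta$ contracts by exactly $1-\vartheta/\kappa^2$. Parallel or nearly parallel rows then make a block act as a single row with relaxation $T/(T+b-1)$. See Appendix A.5.

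**Corollary 4.4 (Relaxed subgradient projection).** *Let $0<\vartheta\le2$ and*

$$
z^{k+1}=z^k-\vartheta\,[s_i(z^k)]_+\,u_i,
$$

*where $i$ maximizes the normalized violation. For $\kappa\ge\max\{\kappa_2,\sqrt3\}$, the bounds (6) hold with $\gamma=\vartheta/\kappa^2$. For every $\kappa\ge\sqrt3$, the worst-case factor is exactly $1-\vartheta/\kappa^2$.*

The worst-case rate thus improves all the way to reflections, $\vartheta=2$, where (4) gives no decay. For large $\kappa$, the exponent is twice that of (4) at $\vartheta=1$ and ten times that of (4) at $\vartheta=1.8$.

## 5 Conclusion

Fixed-depth dual PGD with standard steps has the same worst-case block progress as a scalar iteration. Under Slater's condition, the outer rate is governed by multiplier mass and is faster than the classical error-bound analysis predicts. For top-$b$ selection outside the cases settled in Theorem 4.3, the rate constant is determined only within a factor $3/2$. Our worst-case instances have dimension growing with $K$, so faster rates in fixed dimension remain possible.

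## A Full Theoretical Analysis

### A.1 Containment and descent

The case $\mu=0$ of the following lemma is due to Zhu et al.

**Lemma A.1 (Descent toward an interior ball).** *If $\mu\ge0$ and $\mathbb B(y,\mu)\subseteq\Omega$, then every correction satisfies*

$$
\|w^+-y\|^2\le\|w-y\|^2-c_{B,T}-2\mu\|\lambda^T\|_1.
$$

*Proof.* For a unit row, containment at $y+\mu u_i$ gives $u_i^\top(y-w)\le-s_i-\mu$. Zero rows have zero multipliers. Substitute into

$$
\|w^+-y\|^2=\|w-y\|^2+2(\lambda^T)^\top U(y-w)+\|U^\top\lambda^T\|^2.\qquad\blacksquare
$$

### A.2 Radial comparison and exact block progress

Assume $E_B>0$. In this subsection, replace $s$ by $s/\sqrt{E_B}$ and put

$$
x=\frac{\lambda}{\alpha\sqrt{E_B}},\qquad G=\alpha G_B,\qquad r=\alpha r_B,\qquad W=2I-G\succeq0.
$$

The iteration becomes $x^+=[x+s-Gx]_+$. Define

$$
C(x)=2s^\top x-x^\top Gx,\qquad \psi(\xi)=2\xi-r\xi^2,
$$

so that $c_{B,T}=\alpha E_B\,C(x^T)$. Since $\|[s]_+\|=1$, we have $s^\top x\le\|x\|$ for all $x\ge0$.

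For $x\ge0$ and $v=x^+-x$, the definition of clipping gives

$$
v^\top x^+=(s-Gx)^\top x^+,\qquad v^\top x\ge(s-Gx)^\top x. \tag{8}
$$

Subtracting yields $(s-Gx)^\top v\ge\|v\|^2$. Hence

$$
C(x^+)-C(x)=2(s-Gx)^\top v-v^\top Gv\ge v^\top Wv\ge0. \tag{9}
$$

**Lemma A.2 (Radial comparison).** *Let $r\le1$ and $x\ge0$. Suppose $\xi=\|x\|\in(0,1/r]$ and $C(x)\ge\psi(\xi)$. Then $\xi^+=\|x^+\|$ satisfies $\xi^+\ge1+(1-r)\xi\ge\xi$, and*

$$
C(x^+)\ge\psi(\zeta)\quad\text{for every }\zeta\in[\xi,\xi^+].
$$

*Proof.* Define the nonnegative quantities

$$
\varepsilon_1=\xi-s^\top x,\qquad \varepsilon_2=C(x)-\psi(\xi),\qquad p=1-r\xi,
$$

and put $D=\xi^+-\xi$ and $g=D-p$. The definitions give

$$
x^\top Gx=r\xi^2-2\varepsilon_1-\varepsilon_2,\qquad x^\top Wx=(2-r)\xi^2+2\varepsilon_1+\varepsilon_2. \tag{10}
$$

By Cauchy–Schwarz, (8) and (10),

$$
\xi D\ge v^\top x\ge s^\top x-x^\top Gx=\xi p+\varepsilon_1+\varepsilon_2.
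$$

Thus

$$
\xi g\ge\varepsilon_1+\varepsilon_2\ge0, \tag{11}
$$

which proves the claim about $\xi^+$.

Next, use $-v^\top Gx\ge\|v\|^2-s^\top v$ and $s^\top v\le\xi^+-s^\top x=D+\varepsilon_1$ to obtain

$$
\begin{aligned}
v^\top Wx&\ge2v^\top x+\|v\|^2-s^\top v\\
&\ge D(2\xi+D-1)-\varepsilon_1=D\big((2-r)\xi+g\big)-\varepsilon_1.
\end{aligned} \tag{12}
$$

Write $\zeta=\xi+t$ with $0\le t\le D$, and let $\theta=t/\xi$. Expanding $(v-\theta x)^\top W(v-\theta x)\ge0$ and inserting (10) and (12) gives

$$
v^\top Wv\ge(2-r)(2tD-t^2)+2\theta Dg-2\theta(1+\theta)\varepsilon_1-\theta^2\varepsilon_2.
$$

We also have $\psi(\zeta)-\psi(\xi)=2pt-rt^2$ and

$$
(2-r)(2tD-t^2)-(2pt-rt^2)=2tg+2(1-r)t(D-t)\ge2tg.
$$

Combining these with (9),

$$
C(x^+)-\psi(\zeta)\ge(1-\theta^2)\varepsilon_2+2g(t+\theta D)-2\theta(1+\theta)\varepsilon_1.
$$

Finally, $t+\theta D\ge\theta(1+\theta)\xi$. By (11), the right side is at least $(1+\theta)^2\varepsilon_2\ge0$. $\blacksquare$

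**Proof of Theorem 4.1.** The distance inequality is Lemma A.1 with $\mu=0$. The first iterate $x^1=[s]_+$ has norm $1$ and value $C(x^1)=2-r=\psi(1)$. If $r>1$, monotonicity (9) proves (5).

Let $r\le1$ and $\zeta_j=(1-(1-r)^j)/r$. Then $\zeta_1=1$, $\zeta_{j+1}=1+(1-r)\zeta_j$, and $\zeta_j\le1/r$. We claim that for each $j\ge1$, at least one of the following holds:

1. $C(x^j)\ge1/r$.
2. $\zeta_j\le\|x^j\|\le1/r$ and $C(x^j)\ge\psi(\|x^j\|)$.

The second holds at $j=1$, and the first persists by (9). If the second holds at $j$, Lemma A.2 gives $\|x^{j+1}\|\ge\zeta_{j+1}$. When $\|x^{j+1}\|\le1/r$, taking $\zeta=\|x^{j+1}\|$ in the lemma gives the second alternative at $j+1$. Otherwise, taking $\zeta=1/r$ gives the first.

The function $\psi$ increases on $[0,1/r]$ to its maximum $1/r$. In both cases, therefore,

$$
C(x^T)\ge\psi(\zeta_T)=\frac{1-(1-r)^{2T}}r.
$$

Undoing the scaling proves (5).

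*Attainment.* Return to the original scaling, with $E,\alpha,r$ as in the theorem. For an integer $b>\max\{1,r\}$, let

$$
G(r)=\frac{b-r}{b-1}I+\frac{r-1}{b-1}\mathbf 1\mathbf 1^\top.
$$

This matrix has unit diagonal, eigenvalue $r$ on $\mathbf 1$, and eigenvalue $(b-r)/(b-1)>0$ on $\mathbf 1^\perp$. It is therefore the Gram matrix of independent unit rows. Its largest eigenvalue equals $r$ if $r\ge1$, and tends to $1$ as $b\to\infty$ otherwise. The stated step conditions thus hold for large $b$.

With $s=\sqrt{E/b}\,\mathbf 1$, no clipping occurs, and

$$
\lambda^j=\frac{1-(1-\alpha r)^j}{r}\,s,\qquad c_{B,T}=E\,\frac{1-(1-\alpha r)^{2T}}r.
$$

This settles $\alpha r\le1$. For $\alpha r>1$, take the orthogonal sum of the examples $G(1/\alpha)$ and $G(2/\alpha)$, with squared violations $(2-\alpha r)E$ and $(\alpha r-1)E$. Then $r_B=r$, and the two parts contribute $\alpha(2-\alpha r)E$ and $0$.

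In both cases take $\Omega=\{z:U(z-w)+s\le0\}$. Independence provides a point $z^\star$ at which every row is tight. The distance inequality is an equality there. $\blacksquare$

### A.3 Multiplier mass at finite dual depth

Let $\delta_k=\max_i[s_i(z^k)]_+$. Let $N_k$ be the sum of $\|\lambda^T\|_1$ over the $S$ corrections of outer iteration $k$.

**Lemma A.3 (Multiplier mass).** *A block with a standard step satisfies*

$$
\|\lambda^T\|_1\ge\frac{T}{T+L_B-1}\,\|\delta_B\|_\infty. \tag{13}
$$

*With greedy selection and standard steps, $N_k\ge\tau\delta_k$.*

*Proof.* Assume $E_B>0$, so that $L=L_B\ge1$. Put $A=LI-G_B\succeq0$, $\langle x,y\rangle_A=x^\top Ay$, and $v_j=\lambda^{j+1}-\lambda^j$. The update gives

$$
s-G_B\lambda^{j+1}\le Av_j, \tag{14}
$$

with equality on the support of $\lambda^{j+1}$. By concavity, every $\lambda\ge0$ satisfies

$$
\phi(\lambda)\le\phi(\lambda^{j+1})+\langle v_j,\lambda-\lambda^{j+1}\rangle_A. \tag{15}
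$$

We first derive Güler's estimate in this seminorm. Taking $\lambda=\lambda^j$ in (15) gives $\phi(\lambda^{j+1})-\phi(\lambda^j)\ge\|v_j\|_A^2$. Taking $\lambda=\lambda^{j+2}$ then gives $\|v_{j+1}\|_A^2\le\langle v_j,v_{j+1}\rangle_A$, so $\|v_j\|_A$ is nonincreasing. Taking $\lambda=\lambda^T$ gives

$$
\langle v_j,\lambda^T-\lambda^{j+1}\rangle_A\ge(T-1-j)\|v_{T-1}\|_A^2.
$$

Since $\lambda^0=0$,

$$
\|\lambda^T\|_A^2=\sum_{j<T}\big(\|v_j\|_A^2+2\langle v_j,\lambda^T-\lambda^{j+1}\rangle_A\big)\ge T^2\|v_{T-1}\|_A^2. \tag{16}
$$

Let $N=\|\lambda^T\|_1$ and $D=\|U^\top\lambda^T\|\le N$. Then $\|\lambda^T\|_A^2\le LN^2-D^2$. A violated row $i$ has $A_{ii}=L-1$ and $(G_B\lambda^T)_i\le D$. By (14), Cauchy–Schwarz and (16),

$$
s_i\le D+\frac{\sqrt{(L-1)(LN^2-D^2)}}T\le D+\frac{LN-D}T\le\frac{T+L-1}T\,N.
$$

The middle step uses $(L-1)(LN^2-D^2)=(LN-D)^2-L(N-D)^2$. This proves (13).

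Now put $\tau_1=T/(T+\bar L-1)$, and let $n_t$ be the total mass of the first $t$ corrections of iteration $k$. These corrections move the point by at most $n_t$. The initially most violated row therefore still has residual at least $\delta_k-n_t$. Greedy selection and (13) give

$$
n_{t+1}\ge n_t+\tau_1[\delta_k-n_t]_+.
$$

Hence $[\delta_k-n_S]_+\le(1-\tau_1)^S\delta_k$, which gives $N_k\ge\tau\delta_k$. $\blacksquare$

### A.4 Outer convergence with a moving Slater point

Call $(y,\mu)$ a *Slater pair* if $\mu>0$, $h(y)\le-M\mu$, and $\mathbb B(y,\mu)\subseteq\mathcal X$. Such a ball lies in $\Omega$. Indeed, if $h_i(z)>0$ at one of its points and $a\in\partial h_i(z)$, we would have

$$
M\mu<h_i(z)-h_i(y)\le a^\top(z-y)\le M\mu.
$$

**Lemma A.4 (Mass determines the rate).** *Suppose all steps are stable and $N_k\ge\vartheta\delta_k$ for all $k$. Let $(y^0,\mu_0)$ be a Slater pair with $\|z^0-y^0\|\le\kappa\mu_0$. If $\gamma=\vartheta/\kappa^2\in(0,2/3]$, then*

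$$
d_K\le\kappa\mu_0(1-\gamma)^K\quad\text{for all }K.
$$

*Proof.* Given a Slater pair $(y,\mu)$ with $\|z^k-y\|\le\kappa\mu$, we construct a Slater pair $(y^+,\mu^+)$ with $\mu^+=(1-\gamma)\mu$ and $\|z^{k+1}-y^+\|\le\kappa\mu^+$. Since the centers are feasible, induction then proves the lemma.

Put $\varepsilon=[h(z^k)]_+/M$, so that $\varepsilon\le\delta_k$, and define

$$
\theta=\frac{\gamma\mu}{\mu+\varepsilon},\qquad y^+=(1-\theta)y+\theta z^k.
$$

Then $\mu^+=(1-\theta)\mu-\theta\varepsilon$, and convexity gives $h(y^+)\le-M\mu^+$. Also,

$$
\mathbb B(y^+,\mu^+)\subseteq(1-\theta)\mathbb B(y,\mu)+\theta z^k\subseteq\mathcal X.
$$

Thus $(y^+,\mu^+)$ is a Slater pair, and

$$
\|z^k-y^+\|\le(1-\theta)\kappa\mu=\kappa(\mu^++\theta\varepsilon).
$$

Apply Lemma A.1 with this pair to all $S$ corrections. Each has $c_{B,T}\ge0$, and $N_k\ge\gamma\kappa^2\varepsilon$. Therefore

$$
\begin{aligned}
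\kappa^{-2}\|z^{k+1}-y^+\|^2&\le(\mu^++\theta\varepsilon)^2-2\gamma\mu^+\varepsilon\\
&=(\mu^+)^2+\theta\varepsilon^2\big(\theta-2(1-\gamma)\big),
\end{aligned}
$$

where we used $\gamma-\theta=\theta\varepsilon/\mu$. The last term is nonpositive because $\theta\le\gamma\le2(1-\gamma)$. $\blacksquare$

**Proof of Theorem 4.2.** Lemma A.3 permits $\vartheta=\tau$, and $\gamma\le16/25<2/3$. Since $\kappa\ge\max\{\kappa_2,1\}$, the pair $(\bar z,R/\kappa)$ is a Slater pair. Lemma A.4 gives the first bound in (6).

The second bound is trivial at $K=0$. For $K\ge1$, let $\pi$ be the projection of $z^0$ onto $\Omega$. It lies in $\mathcal X$ by nonexpansiveness. Set

$$
n=2\gamma K,\qquad t=\frac{nd_0}{R+nd_0},\qquad y^0=(1-t)\pi+t\bar z,\qquad \mu_0=\frac{tR}\kappa.
$$

By convexity, $(y^0,\mu_0)$ is a Slater pair. With $\kappa'=(1+1/n)\kappa$,

$$
\|z^0-y^0\|\le(1-t)d_0+tR=\kappa'\mu_0\le(n+1)d_0.
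$$

Apply Lemma A.4 with $\kappa'$. Its rate $\gamma'=\gamma(1+1/n)^{-2}\ge\gamma(1-2/n)$ satisfies $\gamma'K\ge\gamma K-1$, which gives the second bound.

For (7), let $v=h(z^k)>0$. The point $z^k+\frac v{v+\sigma}(\bar z-z^k)$ is feasible, so $d_k\le Rv/\sigma\le\kappa_2\delta_k$. The first block therefore has $E_B\ge\delta_k^2\ge d_k^2/\kappa_2^2$. Apply Theorem 4.1 with $z^\star$ the projection of $z^k$. Later corrections do not increase the distance to $z^\star$. $\blacksquare$

### A.5 Worst-case instances

**Lemma A.5 (A geometric trajectory).** *Let $\kappa_0>1$, $0<\vartheta<\kappa_0^2$, and $p=1-\vartheta/\kappa_0^2$. For every $K$, there are a convex $1$-Lipschitz function $H$ on $\mathbb R^{K+3}$, a unit vector $e$, and points $z^0,\dots,z^{K+1}$ with the following properties. For $k\le K$, $H$ is differentiable at $z^k$ with unit gradient $g_k$, and*

$$
H(z^k)=\frac{p^k}{\kappa_0},\qquad z^{k+1}=z^k-\vartheta H(z^k)g_k,\qquad e^\top z^k=-p^k,\qquad e^\top g_k=-\frac1{\kappa_0}.
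$$

*Moreover, $H(Pe)\le-P/\kappa_0$ for $P>0$, and $\|z^0\|\le1+\vartheta/\kappa_0$.*

*Proof.* Take an orthonormal basis $e,f_0,\dots,f_{K+1}$. Define

$$
a=\sqrt{\frac{1-\kappa_0^{-2}}{1+p^2}},\qquad \eta=\frac{\vartheta a}{\kappa_0},\qquad
g_k=a(f_k-pf_{k+1})-\frac e{\kappa_0},\qquad z^k=p^k(\eta f_k-e),
$$

and

$$
H(z)=\max_{0\le j\le K}\{g_j^\top z-a\eta p^j\}.
$$

Direct computation gives $\|g_k\|=1$, $z^k-z^{k+1}=\vartheta p^kg_k/\kappa_0$, and

$$
g_j^\top z^k=\frac{p^k}{\kappa_0}+a\eta p^k\big(\mathbb 1_{k=j}-p\,\mathbb 1_{k=j+1}\big).
$$

At $z^k$, piece $j=k$ has value $p^k/\kappa_0$, and every other piece is strictly smaller. The remaining claims follow from the definitions. $\blacksquare$

For the constraint $H\le0$, take $\bar z=Pe$, $\sigma=P/\kappa_0$ and $M=1$. Given $\kappa>\kappa_0$, a large $P$ independent of $K$ makes $\kappa_2\le\kappa$. Then $R$ is independent of $K$, while $d_K\ge H(z^K)=p^K/\kappa_0$. Letting $\kappa_0\uparrow\kappa$ proves the following statement.

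> $(\ast)$ If an outer iteration acts on these instances as $z\mapsto z-\vartheta H(z)\nabla H(z)$, with $\vartheta<\kappa^2$ fixed, then its worst-case factor is at least $1-\vartheta/\kappa^2$.

**A block of parallel rows.** Let $G_B=\mathbf 1\mathbf 1^\top$, $L_B=b$ and $s=(1,\zeta,\dots,\zeta)$, and let $\bar s$ be the mean of $s$. Until clipping occurs,

$$
\lambda^j=\frac{\bar s\mathbf 1+j(s-\bar s\mathbf 1)}b\quad(j\ge1),\qquad
\lambda_i^j=\frac{(j+b-1)\zeta-(j-1)}{b^2}\quad(i\ge2). \tag{17}
$$

At $\zeta_*=(T-1)/(T+b-1)$, no clipping occurs through step $T$. The output is $\lambda^T=(\tau_1,0,\dots,0)$ with $\tau_1=T/(T+b-1)$, so (13) is attained. Scaling $s$ by a positive factor scales $\lambda^T$ by the same factor.

**Proof of Theorem 4.3.** Theorem 4.2 gives $Q_{\rm top}\le Q\le1-\tau/\kappa^2$. It remains to bound these factors from below.

(a) Use Lemma A.5 with $\vartheta=\tau$, and let $h_1=H$. For every $k<K$ and $t<S$, add $b-1$ copies of the affine constraint

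$$
H(z^k)+g_k^\top(z-z^k)-(1-\zeta_*)(1-\tau_1)^tH(z^k)\le0.
$$

These functions lie below $H$ and have unit gradients, so $\Omega$, $\sigma$ and $M$ are unchanged. At inner step $t$ of iteration $k$, select row $1$ and the corresponding copies, with $L_B=b$.

This selection is greedy. The added rows with index $k$ lie below the frozen row $1$ everywhere. For the other added rows, note that the inner points lie on the segment from $z^k$ to $z^{k+1}$. If such a row has a larger residual than row $1$ on this segment, the selection would fail to be greedy. We exclude this by replacing each added affine function $\ell$, with indices $(k,t)$, by

$$
\ell(z)=H(z)-(1-\zeta_*)(1-\tau_1)^tH(z^k).
$$

This function has the same linearization at $z^k$, lies below $H$, and is $1$-Lipschitz. With these final definitions, all frozen rows at every outer iterate are parallel, and row $1$ has the largest residual at every point.

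By induction on $t$, the selected block is the parallel block above, scaled by $(1-\tau_1)^tH(z^k)$. The $S$ corrections have total relaxation $1-(1-\tau_1)^S=\tau$, so $(\ast)$ applies.

(b) Take $m=b$, $h_1=H$, $h_i\equiv-\sigma$ for $i\ge2$, and $L_B=\bar L$. Every dual step multiplies the remaining residual of row $1$ by $1-1/\bar L$. Thus $(\ast)$ applies with $\vartheta=1-(1-1/\bar L)^{ST}$.

If $\bar L=1$, then $\vartheta=\tau=1$. Otherwise put $x=T/(\bar L-1)$. Then

$$
1-(1-1/\bar L)^T\le1-e^{-x}\le\min\Big\{1,\frac{2x}{2+x}\Big\}\le\frac32\cdot\frac x{1+x}.
$$

This proves $\vartheta\le\frac32\tau$ for $S=1$. The map $t\mapsto1-(1-t)^S$ is increasing and concave on $[0,1]$ and vanishes at $0$, so the inequality extends to all $S$.

(c) By (b), we may assume $b,T\ge2$. Fix $\zeta$ with $\frac{T-2}{T+b-2}<\zeta<\zeta_*$. In (17), the coordinates $i\ge2$ are positive for $1\le j<T$ and strictly negative before clipping at $j=T$. Hence $\lambda^T=(\vartheta_\zeta,0,\dots,0)$, where $\vartheta_\zeta\to\tau$ as $\zeta\uparrow\zeta_*$. By continuity, the output has the same support for all sufficiently close block data.

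Add a coordinate $t$, put $\nu=(1-\zeta)/\kappa_0$, and take the $m=b$ constraints

$$
h_1(z,t)=H(z),\qquad h_i(z,t)=H(z)+\nu e^\top z-\sqrt\nu\,t\quad(2\le i\le b).
$$

Top-$b$ selects all rows, and we take $L_B=b$. At $(z^k,0)$, each row $i\ge2$ has value $\zeta H(z^k)$ and gradient $(g_k+\nu e,-\sqrt\nu)$. By Lemma A.5, the normalized Gram matrix and the vector $s/H(z^k)$ depend only on $\kappa_0$ and $\zeta$, not on $k$ or $\vartheta$. They converge to the parallel block as $\kappa_0\to\infty$.

For large $\kappa_0$, the correction is therefore a step along row $1$ alone, with relaxation $\vartheta(\kappa_0)\to\vartheta_\zeta$. Construct $H$ with this relaxation. The outer iterates are then $(z^k,0)$.

All constraints are at most $-1$ at $\bar z=\kappa_0(e,\sqrt\nu)$, and we may take $M=1+\nu+\sqrt\nu$. Thus $\kappa_2\le(1+o(1))\kappa_0$, uniformly in $K$. Since $d_K\ge p^K/\kappa_0$, it follows that

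$$
\limsup_{\kappa\to\infty}\kappa^2\big(1-Q_{\rm top}(\kappa)\big)\le\vartheta_\zeta.
$$

Let $\zeta\uparrow\zeta_*$. $\blacksquare$

**Proof of Corollary 4.4.** This is the case $b=S=T=1$ with the stable step $\alpha=\vartheta$. Here $N_k=\vartheta\delta_k$ and $\vartheta/\kappa^2\le2/3$, so the derivation of (6) from Lemma A.4 applies unchanged. Statement $(\ast)$ gives the matching lower bound. $\blacksquare$
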